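# A SHORT CONVERGENCE PROOF FOR CONSTRAINT-REDUCED AFFINE SCALING IN NONDEGENERATE CONVEX QUADRATIC PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the two convergence theorems of Jung, O'Leary, and Tits for their constraint-reduced primal-dual affine-scaling algorithm for convex quadratic programming, under their hypotheses. Given a strictly feasible start, a rank condition, a nonempty bounded solution set, and linearly independent active constraints, the primal iterates approach the solution set. If the solution is also unique and strictly complementary, and its multipliers do not exceed the algorithm's cap, the primal-dual iterates converge q-quadratically. The global proof rests on one estimate for the computed multipliers and on the fact that stationary points have only finitely many multiplier vectors. The local proof uses the same estimate and an exact equation for the error.

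**Keywords:** Convex Quadratic Programming, Constraint Reduction, Affine Scaling, Primal-Dual Interior-Point Method

## 1. Introduction.

We study the convex quadratic programming (CQP) problem

$$\min_{x\in\mathbb R^n}\ f(x):=\tfrac12x^THx+c^Tx\quad\text{s.t.}\quad Ax\ge b,\tag{1.1}$$

with $H$ symmetric positive semidefinite, $A\in\mathbb R^{m\times n}$, and $m\ge n$. When $m$ is large, an interior-point method can save work by building its search direction from the nearly active constraints only. This is called constraint reduction.

Tits and Zhou [9] introduced a quadratically convergent primal-dual affine-scaling method for (1.1), based on an iteration of Herskovits. Tits, Absil, and Woessner [8] gave a constraint-reduced version for linear programming, and Winternitz et al. [10] treated a predictor-corrector variant. Jung, O'Leary, and Tits [4] carried the method of [8] over to CQP and proved global convergence and a quadratic local rate. Their analysis adapts those of [8, 9] and is completed in Jung's thesis [3]. Laiu and Tits [5] later analyzed a regularized predictor-corrector method with more general selection rules, assuming linear independence at stationary points only. That method is not treated here.

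In this paper we reprove the main results of [4], its Theorems 2.2 and 2.3, with no added hypothesis. The key estimate is that the computed multiplier differs from a fixed continuous function of the primal iterate by at most a constant times the length of the search direction. It holds at every iteration, however small the dual variables become. With it, the global analysis reduces to showing that one scalar sequence has infimum zero.

Several ingredients are borrowed. The continuous function is the least-squares multiplier function of Glad and Polak [1]. Our finiteness lemma uses, face by face, the familiar fact that a convex objective has constant gradient on its solution set; see Mangasarian [6]. The observation that a bounded sequence with vanishing increments and finitely many limit points converges goes back to Ostrowski [7]. The descent argument, and the exclusion of a negative multiplier because its slack would grow, are standard for affine scaling [4, 8, 9]; see Gonzaga and Carlos [2] for a related convergence theorem for the primal method. We prove each of these facts in the form needed.

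Section 2 states the algorithm and the theorems, Section 3 compares the two analyses, and Section 4 concludes. The complete proofs are in Appendix A.

## 2. Constraint-Reduced Affine Scaling for Convex Quadratic Programming.

### 2.1. Notation.

The rows of $A$ are $a_i^T$, $i\in M:=\{1,\dots,m\}$, and $A_Q$ consists of those with index in $Q$. We put $s(x):=Ax-b$ and $S(x):=\operatorname{diag}(s(x))$. The feasible set $\mathcal F_P$ and the strictly feasible set $\mathcal F_P^o$ are given by $s(x)\ge0$ and $s(x)>0$. The solution set is $\mathcal F_P^*$, and the active set at $x$ is $\mathcal A(x):=\{i:s_i(x)=0\}$. Norms are Euclidean, and $w_-:=\min\{w,0\}$ componentwise. At iteration $k$ we write $s^k:=s(x^k)$, $S^k:=S(x^k)$, and $\Lambda^k:=\operatorname{diag}(\lambda^k)$.

We call $w\in\mathbb R^m$ a *multiplier at* $x\in\mathcal F_P$, and call $x$ *stationary*, if

$$A^Tw=\nabla f(x),\qquad S(x)w=0.\tag{2.1}$$

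No sign condition is imposed on $w$. By the Karush-Kuhn-Tucker theorem for linear constraints, every solution of (1.1) has a nonnegative multiplier [11, Appendix A].

### 2.2. The algorithm.

**Algorithm 1** (Jung, O'Leary, and Tits [4])

*Parameters.* $\eta\in(0,1)$, $\underline\lambda>0$, $\lambda_{\max}>0$.

*Data.* $x^0\in\mathcal F_P^o$, $\lambda^0>0$.

For $k=0,1,\dots$, stop if $\nabla f(x^k)=0$, and otherwise do the following.

*Step 1.* Choose $Q^k\subseteq M$ that contains the indices of $n$ smallest components of $s^k$ (with any tie-breaking) and satisfies $\operatorname{rank}[H,\ A_{Q^k}^T]=n$.

*Step 2.* Solve

$$N^k\Delta x^k=-\nabla f(x^k),\qquad N^k:=H+\sum_{i\in Q^k}\frac{\lambda_i^k}{s_i^k}\,a_ia_i^T,\tag{2.2}$$

and set

$$\tilde\lambda^k:=-(S^k)^{-1}\Lambda^kA\Delta x^k,\qquad \phi^k:=\|\Delta x^k\|^2+\|\tilde\lambda^k_-\|^2.\tag{2.3}$$

*Step 3.* With $\min\emptyset:=\infty$, set

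$$\bar\alpha^k:=\min\{\lambda_i^k/\tilde\lambda_i^k:\tilde\lambda_i^k>0\},\qquad
\alpha^k:=\min\{1,\ \max\{\eta\bar\alpha^k,\ \bar\alpha^k-\|\Delta x^k\|\}\}.\tag{2.4}$$

Then set $x^{k+1}:=x^k+\alpha^k\Delta x^k$ and

$$\lambda_i^{k+1}:=\min\{\max\{\min\{\phi^k,\underline\lambda\},\ \tilde\lambda_i^k\},\ \lambda_{\max}\},\qquad i\in M.\tag{2.5}$$

The adaptive rule of [4] keeps at least the $q$ smallest slacks for some $q\ge n$, so it is an instance of Step 1. By (2.3),

$$s_i(x^k+\alpha\Delta x^k)=s_i^k\,\bigl(1-\alpha\tilde\lambda_i^k/\lambda_i^k\bigr).\tag{2.6}$$

Thus $\bar\alpha^k$ is the step to the boundary, and (2.4) is the rule (2.19)–(2.20) of [4].

If $s^k>0$ and $\lambda^k>0$, the rank condition makes $N^k$ positive definite. Unless the algorithm stops, we then have $\Delta x^k\ne0$, so $\phi^k>0$ and $0<\alpha^k<\bar\alpha^k$. Hence $s^{k+1}>0$ and $\lambda^{k+1}>0$. The cap in (2.5) keeps $\{\lambda^k\}$ bounded.

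Let $P^k$ be the diagonal matrix with ones in the positions $Q^k$ and zeros elsewhere. Then (2.2) reads

$$A^TP^k\tilde\lambda^k=\nabla f(x^k)+H\Delta x^k.\tag{2.7}$$

If the algorithm stops, $x^k$ is optimal. As in the analysis of [4], we leave out the practical tolerance test and consider an infinite sequence of iterates.

### 2.3. Convergence of the Algorithm.

The assumptions are those of [4], with the same numbers. The first two make Step 1 and the initialization possible.

**ASSUMPTION 2.1.** $\operatorname{rank}[H,\ A^T]=n$.

**ASSUMPTION 2.2.** *There is a strictly feasible point.*

The third keeps the iterates bounded, and the fourth is primal nondegeneracy.

**ASSUMPTION 2.3.** *The solutions of (1.1) form a nonempty bounded set.*

**ASSUMPTION 2.4.** *At each $x\in\mathcal F_P$, the vectors $a_i$, $i\in\mathcal A(x)$, are linearly independent.*

**THEOREM 2.1.** *(Theorem 2.2 of [4]) Under Assumptions 2.1–2.4, $\operatorname{dist}(x^k,\mathcal F_P^*)\to0$.*

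The proof, in Appendix A.1, runs as follows.

- The objective decreases, and the optimality gap is $O(\sqrt{\phi^k})$. So it suffices to show that $\inf_k\phi^k=0$.
- If the infimum were positive, (2.5) would bound the dual variables away from zero, and descent would force $\Delta x^k\to0$.
- Since there are only finitely many multipliers, $\tilde\lambda^k$ would then converge. By (2.6) its limit would be nonnegative, giving $\phi^k\to0$ after all.

The rate of convergence needs two further assumptions.

**ASSUMPTION 2.5.** *Problem (1.1) has exactly one solution $x^*$.*

**ASSUMPTION 2.6.** *The multiplier $\lambda^*$ at $x^*$ satisfies $\lambda_i^*>0$ for all $i\in\mathcal A(x^*)$.*

**THEOREM 2.2.** *(Contains Theorem 2.3 of [4]) Suppose that Assumptions 2.1–2.6 hold and that $\lambda_i^*\le\lambda_{\max}$ for all $i$. Let $e_k:=\|(x^k,\lambda^k)-(x^*,\lambda^*)\|$. Then $e_k\to0$, and there is a constant $C$ such that, for all large $k$,*

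$$e_{k+1}\le C\,\|x^k-x^*\|\,e_k\le C\,e_k^2.\tag{2.8}$$

The statement in [4] assumes $\lambda_i^*<\lambda_{\max}$ and asserts the bound $Ce_k^2$. The slightly sharper form takes no extra work and is proved in Appendix A.2.

## 3. Comparison with the Earlier Analysis.

The appendix of [4] has nineteen auxiliary results. For eight of them, and for the final steps of both theorems, it refers to [3, 8, 9]. The present proof has five lemmas, all proved below. Four parts of the earlier argument become unnecessary.

*Vanishing of the direction.* Lemmas A.1 and A.6–A.9 of [4] use nested subsequences, conditions on the preceding iteration, and limits of reduced Newton systems. Here the gap bound reduces the problem to the case where the dual variables are bounded away from zero along the whole sequence. Summing the descent inequality then suffices, and no Jacobian appears in the global proof.

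*Geometry of the primal limit set.* Lemmas A.10–A.14 of [4] show that, if convergence fails, this set consists of stationary points, is connected, lies in a translate of the null space of $H$, and carries a single multiplier. We need no description of its shape, only the finiteness statement of Lemma A.3.

*Comparison with the unreduced Newton step.* Lemma A.19 of [4] bounds the difference between the reduced and unreduced directions. We never use the unreduced direction, because the reduced one satisfies the exact error equation (A.7).

*Perturbation of Newton's method.* Proposition A.18 of [4] is a componentwise perturbation result taken from [9]. We use instead the fact that minima and maxima are nonexpansive, together with a direct bound on the step length.

## 4. Conclusions.

Under the hypotheses of [4], both convergence theorems follow from elementary estimates. Besides the rank condition, the proofs use just one property of the working sets: the slacks of omitted constraints stay bounded away from zero; see (A.4). Under the same assumptions, the theorems therefore hold for any selection rule with these two properties. We have not tried to remove Assumption 2.4.

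## A. Convergence Proofs.

Assumptions 2.1–2.4 are in force throughout. The symbol $O(t_k)$ denotes a quantity of norm at most $Ct_k$, with $C$ independent of $k$.

### A.1. Global Convergence Proof.

In this subsection the $O(\cdot)$ bounds hold for all $k\ge0$. Fix $x^*\in\mathcal F_P^*$ and put $s^*:=s(x^*)$.

**LEMMA A.1.** *(Compare Proposition A.4 and Corollary A.5 of [4]) For all $k$,*

$$f(x^{k+1})\le f(x^k)-\tfrac12\alpha^k(\Delta x^k)^TN^k\Delta x^k.\tag{A.1}$$

*The set $X:=\{x\in\mathcal F_P:f(x)\le f(x^0)\}$ contains all the iterates and is compact.*

*Proof.* By (2.2),

$$f(x^{k+1})-f(x^k)=-\alpha^k(\Delta x^k)^TN^k\Delta x^k+\tfrac12(\alpha^k)^2(\Delta x^k)^TH\Delta x^k.$$

Since $H\preceq N^k$ and $0<\alpha^k\le1$, this gives (A.1), and so $x^k\in X$.

The set $X$ is closed and convex, so if it were unbounded it would contain a ray starting at $x^*$. On that ray $f$ would be a bounded polynomial, hence constant. This contradicts Assumption 2.3. □

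For $x\in\mathcal F_P$, let $G(x):=AA^T+S(x)^2$. If $w^TG(x)w=0$, then $A^Tw=0$ and $w$ is supported on $\mathcal A(x)$, so $w=0$ by Assumption 2.4. Thus $G(x)$ is invertible, and the function

$$p(x):=G(x)^{-1}A\nabla f(x)$$

of [1] is continuous on $\mathcal F_P$. On the compact set $X$, both $G^{-1}$ and $p$ are bounded, and $p$ is uniformly continuous. For every $w\in\mathbb R^m$,

$$w-p(x)=G(x)^{-1}\Bigl(A\bigl(A^Tw-\nabla f(x)\bigr)+S(x)^2w\Bigr).\tag{A.2}$$

In particular, any multiplier at $x$ equals $p(x)$. The next lemma is the key estimate.

**LEMMA A.2.** *Each of the vectors*

$$S^k\tilde\lambda^k,\qquad A^T\tilde\lambda^k-\nabla f(x^k),\qquad \tilde\lambda^k-p(x^k)\tag{A.3}$$

*is $O(\|\Delta x^k\|)$.*

*Proof.* We first find $\epsilon>0$ such that

$$s_i^k\ge\epsilon\quad\text{for all }k\text{ and all }i\notin Q^k.\tag{A.4}$$

If $m=n$, no index is omitted. Otherwise consider the $(n+1)$st smallest component of $s(x)$. It is continuous in $x$, and it is positive on $X$ because at most $n$ constraints are active at a feasible point. By Step 1, its minimum over $X$ serves as $\epsilon$.

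Since $\{\lambda^k\}$ is bounded, $S^k\tilde\lambda^k=-\Lambda^kA\Delta x^k=O(\|\Delta x^k\|)$. With (A.4), this gives $\tilde\lambda^k-P^k\tilde\lambda^k=O(\|\Delta x^k\|)$, so the second bound follows from (2.7). The third follows from the first two and (A.2). □

**LEMMA A.3.** *Only finitely many vectors are multipliers at points of $\mathcal F_P$.*

*Proof.* We show that a multiplier is determined by its support. Let $w$ and $w'$ be multipliers at $x$ and $x'$ with the same support $T$. The constraints in $T$ are active at both points, so

$$(x-x')^TH(x-x')=(w-w')^TA(x-x')=0.$$

Since $H\succeq0$, we get $A^T(w-w')=H(x-x')=0$. As $T\subseteq\mathcal A(x)$, Assumption 2.4 gives $w=w'$. □

*Proof of Theorem 2.1.* By convexity, Lemma A.2, and $s^*\ge0$,

$$\begin{aligned}
0\le f(x^k)-f(x^*)&\le\nabla f(x^k)^T(x^k-x^*)\\
&=(\tilde\lambda^k)^T(s^k-s^*)+O(\|\Delta x^k\|)\\
&\le\|\tilde\lambda_-^k\|\,\|s^*\|+O(\|\Delta x^k\|)=O\bigl(\sqrt{\phi^k}\bigr).
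\end{aligned}\tag{A.5}$$

It suffices to prove that $\inf_k\phi^k=0$. Indeed, the decreasing sequence $f(x^k)$ then tends to $f(x^*)$, so every limit point of the bounded sequence $\{x^k\}$ is optimal. Suppose, then, that $\inf_k\phi^k>0$.

*(i) The directions tend to zero.* By (2.5), all the $\lambda_i^k$ have a common positive lower bound. The slacks are bounded above, so $N^k\succeq H+\tau A_{Q^k}^TA_{Q^k}$ for a fixed $\tau>0$. The right side ranges over finitely many positive definite matrices. Hence the eigenvalues of all the $N^k$ are at least some $\sigma>0$.

It follows from (2.2) that $\{\Delta x^k\}$ is bounded, and then from Lemma A.2 that $\{\tilde\lambda^k\}$ is bounded. By (2.4), $\alpha^k\ge\min\{1,\eta\bar\alpha^k\}\ge\underline\alpha$ for a fixed $\underline\alpha>0$. Summing (A.1) gives

$$\tfrac12\,\underline\alpha\,\sigma\sum_k\|\Delta x^k\|^2\le f(x^0)-f(x^*),$$

so $\Delta x^k\to0$.

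*(ii) The sequence $\{\tilde\lambda^k\}$ converges.* By (i), the three vectors in (A.3) tend to zero. The first two show that every limit point of the bounded sequence $\{(x^k,\tilde\lambda^k)\}$ satisfies (2.1). By Lemma A.3, $\{\tilde\lambda^k\}$ therefore has finitely many limit points. The third, with $x^{k+1}-x^k\to0$ and the uniform continuity of $p$, shows that $\tilde\lambda^{k+1}-\tilde\lambda^k\to0$.

Choose $\rho>0$ so that distinct limit points of $\{\tilde\lambda^k\}$ are more than $3\rho$ apart. For all large $k$, the vector $\tilde\lambda^k$ is within $\rho$ of a limit point and within $\rho$ of $\tilde\lambda^{k+1}$. That limit point cannot change from $k$ to $k+1$. So there is only one limit point $w$, and $\tilde\lambda^k\to w$.

*(iii) The limit is nonnegative.* If $w_i<0$, then (2.6) shows that the positive sequence $s_i^k$ is eventually increasing. This contradicts $s_i^k\tilde\lambda_i^k\to0$.

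Thus $\Delta x^k\to0$ and $\tilde\lambda^k_-\to0$, so $\phi^k\to0$, contrary to our supposition. □

### A.2. Local Rate of Convergence.

We now add Assumptions 2.5 and 2.6, and the $O(\cdot)$ bounds are required only for large $k$. Put $I:=\mathcal A(x^*)$ and $\xi_k:=\|x^k-x^*\|$. Then $\xi_k\le e_k$, the sequence $\{e_k\}$ is bounded, and $\xi_k\to0$ by Theorem 2.1. By (A.4), $I\subseteq Q^k$ for all large $k$.

**LEMMA A.4.** *For each $i\in I$, $\liminf_k\lambda_i^k>0$.*

*Proof.* Suppose that $\lambda_i^{k+1}\to0$ along a subsequence. Far enough along it, (2.5) reduces to $\lambda_i^{k+1}=\max\{\phi^k,\tilde\lambda_i^k\}$. Hence $\Delta x^k\to0$ along the subsequence, and Lemma A.2 gives $\tilde\lambda_i^k\to p_i(x^*)=\lambda_i^*>0$ there. This contradicts $\tilde\lambda_i^k\le\lambda_i^{k+1}$. □

We next bound the errors that a full step without safeguards would leave:

$$u^k:=x^k+\Delta x^k-x^*,\qquad v^k:=\tilde\lambda^k-\lambda^*.\tag{A.6}$$

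The bound does not require $\lambda^k$ to be near $\lambda^*$. The nonsingularity argument in its proof is the standard one; compare Lemmas A.1 and A.16 of [4].

**LEMMA A.5.** $(u^k,v^k)=O(\xi_ke_k)$.

*Proof.* For large $k$ we have $P^k\lambda^*=\lambda^*$, and

$$J^k\begin{bmatrix}u^k\\v^k\end{bmatrix}=\begin{bmatrix}0\\(S^k-S(x^*))(\lambda^k-\lambda^*)\end{bmatrix},\qquad
J^k:=\begin{bmatrix}H&-A^TP^k\\ \Lambda^kA&S^k\end{bmatrix}.\tag{A.7}$$

The first block row results from subtracting $A^TP^k\lambda^*=\nabla f(x^*)$ from (2.7). For the second, (2.3) and $s_i^*\lambda_i^*=0$ give

$$\lambda_i^ka_i^Tu^k+s_i^kv_i^k=\lambda_i^k(s_i^k-s_i^*)-s_i^k\lambda_i^*=(s_i^k-s_i^*)(\lambda_i^k-\lambda_i^*).$$

The right side of (A.7) is $O(\xi_ke_k)$. Since $\{J^k\}$ is bounded, it remains to show that each of its limit points is nonsingular, for then $(J^k)^{-1}=O(1)$. A null vector $(u,v)$ of such a limit point satisfies

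$$Hu=\sum_{i\in Q}v_ia_i,\qquad \bar\lambda_i\,a_i^Tu+s_i^*v_i=0\quad(i\in M),\tag{A.8}$$

for some $Q\supseteq I$ and some $\bar\lambda\ge0$. By Lemma A.4, $\bar\lambda_i>0$ for $i\in I$.

The second equation gives $a_i^Tu=0$ for $i\in I$, and $v_i\,a_i^Tu\le0$ for $i\notin I$. The first then gives $u^THu\le0$. Also $\nabla f(x^*)^Tu=(\lambda^*)^TAu=0$. So for small $t>0$ the point $x^*+tu$ is feasible and $f(x^*+tu)\le f(x^*)$. Assumption 2.5 forces $u=0$. Now (A.8) says that $v$ is supported on $I$ and $\sum_{i\in I}v_ia_i=0$, so $v=0$ by Assumption 2.4. □

*Proof of Theorem 2.2.* Since $\{e_k\}$ is bounded, Lemma A.5 shows that $u^k$ and $v^k$ are $O(\xi_k)$. By (A.6), so is $\Delta x^k$. Since $\lambda^*\ge0$, we have $\|\tilde\lambda_-^k\|\le\|v^k\|$. Hence $\phi^k=O(\xi_k^2)$.

Consider first the dual update. The right side of (2.5) is a 1-Lipschitz function of $(\phi^k,\tilde\lambda_i^k)$ in the maximum norm. Its value at $(0,\lambda_i^*)$ is $\lambda_i^*$, because $0\le\lambda_i^*\le\lambda_{\max}$. Therefore

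$$|\lambda_i^{k+1}-\lambda_i^*|\le\max\{\phi^k,|v_i^k|\}=O(\xi_ke_k).\tag{A.9}$$

For the primal update we bound the ratios in (2.4). By Lemma A.4 for $i\in I$, and by $s_i^k\to s_i^*>0$ for $i\notin I$,

$$\frac{\tilde\lambda_i^k}{\lambda_i^k}=
\begin{cases}
1+\dfrac{v_i^k-(\lambda_i^k-\lambda_i^*)}{\lambda_i^k}=1+O(e_k),&i\in I,\\[2ex]
-\dfrac{a_i^T\Delta x^k}{s_i^k}=O(e_k),&i\notin I.
\end{cases}$$

Thus $\bar\alpha^k\ge(1+C'e_k)^{-1}\ge1-C'e_k$ for some $C'>0$. Since $1\ge\alpha^k\ge\min\{1,\bar\alpha^k-\|\Delta x^k\|\}$, we get $1-\alpha^k=O(e_k)$. Consequently

$$x^{k+1}-x^*=u^k-(1-\alpha^k)\Delta x^k=O(\xi_ke_k).\tag{A.10}$$

Estimates (A.9) and (A.10) prove (2.8). Since $\xi_k\to0$ and $\{e_k\}$ is bounded, (2.8) also gives $e_k\to0$. □
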